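\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kp}{\mathcal{K}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\Rm}{\mathcal{R}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[2][]{\Vert#2\Vert_{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\title{\textbf{Optimal error bounds for recovering a spectral window from
arbitrary sampling locations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral density estimator of Geoga and Beckman uses weights whose
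nonuniform Fourier sum reproduces the transform of a window function on a
frequency band. Their existence theorem holds for arbitrary sampling locations,
but it bounds the error by a multiple of the norm of the weights themselves, and
it is informative only below about $0.42$ times the pseudo-Nyquist frequency. We
remove the weights from the bound and determine the best constant exactly. For
large samples, the worst error over all locations and windows equals the error
of best polynomial approximation to a single complex exponential, and recovery
from all locations is possible precisely up to $1/\pi$ times the pseudo-Nyquist
frequency. For the inequality in its original form, we determine the best
constant up to polynomial factors and show that the threshold is the
pseudo-Nyquist frequency itself, in every dimension.
\end{abstract}

\section{Introduction} \label{sec:intro}

Let $Y(x)$ be a centered, weakly stationary process on $\R$ with spectral
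density $S$, observed at locations $a \leq x_1 < \dots < x_n \leq b$ over which
the analyst has no control. Each weight vector $\bal \in \R^n$ gives an
estimator $\hat{S}(\xi) = |\sum_j \alpha_j e^{-2\pi i \xi x_j} Y(x_j)|^2$, whose
mean is
\begin{equation} \label{eq:mean}
  \mathbb{E} \hat{S}(\xi) = \int_\R |H_{\bal}(\xi - \omega)|^2 S(\omega) \dif\omega,
  \qquad
  H_{\bal}(\omega) := \sum_{j=1}^n \alpha_j e^{-2\pi i \omega x_j}.
\end{equation}
Geoga and Beckman \cite{gb} fix a real window $g \in L^1([a,b])$ with a
concentrated transform $G(\omega) = \int_a^b e^{-2\pi i \omega x} g(x) \dif x$,
and choose $\bal$ so that $H_{\bal}$ matches $G$ on a band $[-\Omega,\Omega]$.
Write $\norm[\Omega]{\cdot}$ for the supremum norm on this band. Their Theorem 1
states that for any locations and any $\rho > 1$ there are weights
with\footnote{The argument in \cite{gb} interpolates at $n$ points, which gives
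$n-1$ in place of $n$ in the exponent. This does not affect the exponential
rates compared here.}
\begin{equation} \label{eq:gb}
  \norm[\Omega]{H_{\bal} - G}
  \leq \frac{4}{\rho-1}
  \exp\Big\{\frac{\pi}{2}\Omega(b-a)(\rho+\rho^{-1}) - n\log\rho\Big\}
  \big(\norm[1]{g} + \norm[1]{\bal}\big).
\end{equation}
In terms of the pseudo-Nyquist frequency $\Omega_{\rm nyq} := n/(2(b-a))$, the
constant is exponentially small in $n$ when $\Omega/\Omega_{\rm nyq}$ is fixed
below $0.4219\ldots$. Their Corollary 1 gives an explicit version with the ratio
$2/5$.

This leaves two questions. The first comes from the presence of $\bal$ on both
sides of \eqref{eq:gb}. If two locations are close enough, then large weights of
opposite sign on that pair satisfy the inequality for any $G$. Thus
\eqref{eq:gb} alone does not show that the window can be recovered, and one
would like to know when it can. The second question is whether the rate in
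\eqref{eq:gb} and the threshold $0.42$ are the right ones.

Much is known when the locations are well placed. Landau \cite{landau67}
identified the density needed for stable sampling. Xiao, Rokhlin and Yarvin
\cite{xry} constructed nodes and weights for bandlimited functions from prolate
spheroidal wavefunctions, and Huang and Zhang \cite{hz} recently obtained sharp
recovery rates for localized oversampling. For arbitrary locations, the
classical tool is polynomial interpolation. Its remainder formula gives weights
with error at most $(2\pi\Omega(b-a))^n \norm[1]{g}/n!$, which is small up to
$\Omega_{\rm nyq}/(\pi e) \approx 0.117\,\Omega_{\rm nyq}$. Yarotsky
\cite{yarotsky} extended that formula to interpolation by real exponentials, and
proved convergence for arbitrary nodes when the exponents stay in a fixed range.
Colliding nodes are known to govern some related extremal problems. Logan
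\cite{logan} showed that a positive definite bandlimited function fits $n$ zeros
into the shortest interval $[0,T]$ by placing all of them at $T$, and Zhang
\cite{zhang} proved sharp extrapolation bounds for Fourier sums whose
frequencies may collide. To our knowledge, the worst error in window recovery
has not been determined, even at the exponential scale.

In this work we answer both questions. We prove a bound with no weights on its
right side, valid for all locations and all $\Omega \leq \Omega_{\rm nyq}/\pi$.
Our main result then identifies the best constant in such a bound exactly: for
large $n$, no configuration is worse than the limiting one in which all the
locations collide at one end of the interval. Finally, we show that the best
constant in \eqref{eq:gb} is exponentially small for every fixed ratio
$\Omega/\Omega_{\rm nyq} < 1$, and we compute its rate.

\section{Optimal window recovery} \label{sec:results}

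We work on an interval until Section \ref{sec:highd}. Proofs that do not follow
their statements are in Appendix \ref{app:proofs}.

\subsection{Two extremal constants}

After rescaling, the interval and the band enter only through
\[
  L := 2\pi\Omega(b-a),
  \qquad\text{or equivalently}\qquad
  \theta := \frac{\Omega}{\Omega_{\rm nyq}} = \frac{L}{\pi n}.
\]
With suprema taken over all sets of $n$ distinct locations and all nonzero real
windows, define
\begin{equation} \label{eq:constants}
  A_n(L) := \sup_{\{x_j\},\, g} \, \min_{\bal \in \R^n}
  \frac{\norm[\Omega]{H_{\bal} - G}}{\norm[1]{g}},
  \qquad
  B_n(L) := \sup_{\{x_j\},\, g} \, \inf_{\bal \in \R^n}
  \frac{\norm[\Omega]{H_{\bal} - G}}{\norm[1]{g} + \norm[1]{\bal}}.
\end{equation}
The first is the worst \emph{absolute} error. The second is the best constant in
an inequality of the form \eqref{eq:gb}.

\subsection{Removing the norm of the weights}

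The absolute error is controlled by the function
\begin{equation} \label{eq:kapteyn}
  \Kp(s) := \frac{s \, e^{\sqrt{1-s^2}}}{1 + \sqrt{1-s^2}}
  = \exp\Big\{-\int_s^1 \frac{\sqrt{1-v^2}}{v} \dif v\Big\},
  \qquad 0 < s \leq 1,
\end{equation}
which is familiar from Kapteyn's inequality $|J_n(ns)| \leq \Kp(s)^n$ for Bessel
functions \cite[\S 10.14]{dlmf}. It is increasing, with $\Kp(1) = 1$ and $\Kp(s)
\leq es/2$.

\begin{theorem} \label{thm:absolute}
Let $n \geq 1$ and $0 < \Omega \leq \Omega_{\rm nyq}/\pi$. For any locations $a
\leq x_1 < \dots < x_n \leq b$ and any real $g \in L^1([a,b])$, there are
weights $\bal \in \R^n$ such that
\[
  \norm[\Omega]{H_{\bal} - G}
  \leq \int_a^b |g(x)| \,
  \Kp\Big(\frac{2\pi\Omega}{n}\sqrt{(x-a)^2 + (b-x)^2}\Big)^n \dif x
  \leq \Kp(\pi\theta)^n \norm[1]{g}.
\]
\end{theorem}

No condition is placed on the gaps or on the separation of the locations. The
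first bound is the better one for a tapered window, since the factor multiplying
$|g|$ is largest at the endpoints. The weights may be taken to minimize the left
side. The least squares weights, which minimize the $L^2$ error on the band,
therefore obey the same bound in root mean square.

\begin{corollary} \label{cor:explicit}
Let $0 < \eps < 1$ and suppose that
\[
  2\pi\Omega(b-a) \leq n - \tfrac12 \big(3\log(1/\eps)\big)^{2/3} n^{1/3}.
\]
Then for any locations and any window there are weights with
$\norm[\Omega]{H_{\bal} - G} \leq \eps\norm[1]{g}$. For $\eps = 10^{-16}$ it is
enough that $2\pi\Omega(b-a) \leq n - 12 n^{1/3}$.
\end{corollary}
\begin{proof}
The integrand in \eqref{eq:kapteyn} is at least $\sqrt{2(1-v)}$, so
$-\log\Kp(s) \geq (2-2s)^{3/2}/3$. Apply Theorem \ref{thm:absolute} with $s =
L/n$.
\end{proof}

The proof of Theorem \ref{thm:absolute} combines two classical devices. One is
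the use of Blaschke products in the optimal recovery of bounded analytic
functions \cite{osipenko}. The other is the majorant $\exp\sqrt{R^2-z^2}$ for
functions of exponential type on a slit plane \cite{schaeffer}, which is also
the spreading kernel of the nonuniform FFT in \cite{barnett}. The step specific
to our problem is a choice of slits that works for all configurations at once.

\subsection{The worst sampling locations}

When all the locations tend to $a$, the sums $e^{2\pi i \omega a}
H_{\bal}(\omega)$ degenerate to polynomials of degree less than $n$. If $g$ also
concentrates at $b$, the recovery error tends to
\[
  E_n(L) := \min_{\deg P < n} \, \max_{-1 \leq u \leq 1} |e^{iLu} - P(u)|,
\]
where $P$ has complex coefficients. Our main theorem says that nothing worse can
happen.

\begin{theorem} \label{thm:exact}
For each $0 < \kappa < 1$ there is an $n_0$ such that
\[
  A_n(L) = E_n(L)
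  \qquad\text{for all } n \geq n_0 \text{ and } 0 < L \leq \kappa n.
\]
Moreover, as $n \to \infty$, uniformly for $0 < L \leq \kappa n$,
\[
  A_n(L) \sim \frac{2 J_n(L)}{1 - r^4}
  \sim \sqrt{\frac{2}{\pi}} \, \frac{\Kp(L/n)^n}{(1-r^4)(n^2-L^2)^{1/4}},
  \qquad r := \frac{L}{n + \sqrt{n^2-L^2}}.
\]
\end{theorem}

In this range, every window can be recovered from every set of locations with
error at most $E_n(L)\norm[1]{g}$, and no smaller constant works. The explicit
bound of Theorem \ref{thm:absolute} loses only a factor of order $\sqrt{n}$. The
asymptotic formula for $E_n(L)$ is of the kind supplied by the
Carath\'eodory--Fej\'er method \cite{gt}; the substance of the theorem is the
identity $A_n = E_n$.

The windows that approach equality are nearly point masses, and one might hope
that a fixed smooth window allows a wider band. It does not, if its support
reaches an end of the interval, as the supports of the Kaiser and prolate
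windows do.

\begin{corollary} \label{cor:threshold}
Fix $\theta > 0$ and a real $g \in L^1([a,b])$ whose essential support contains
$a$ or $b$. Let $\Omega = \theta\,\Omega_{\rm nyq}$. Then
\[
  \lim_{n\to\infty} \, \sup_{\{x_j\}} \, \min_{\bal}
  \norm[\Omega]{H_{\bal} - G} = 0
  \qquad\text{if and only if}\qquad \theta \leq 1/\pi.
\]
\end{corollary}

Since $1/\pi < 2/5$, there are bands covered by \cite[Corollary 1]{gb} on which,
for suitable locations, the error of every choice of weights stays bounded away
from zero. On those bands the term $\norm[1]{\bal}$ in \eqref{eq:gb} cannot be
dropped.

\subsection{Error relative to the norm of the weights}

We now keep $\norm[1]{\bal}$ in the bound and ask for the best constant. This
normalization is natural in floating point arithmetic, where the rounding error
in $H_{\bal}$ scales with $\norm[1]{\bal}$.

Put $c = L/2$. Let $\psi_0, \psi_1, \dots$ be the real orthonormal prolate
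functions on $[-1,1]$, so that $\int_{-1}^1 e^{icyu}\psi_k(y)\dif y = i^k \mu_k
\psi_k(u)$ with $\mu_0 > \mu_1 > \dots > 0$. Let $\mathbf{K}(k)$ and
$\mathbf{E}(k)$ be the complete elliptic integrals of modulus $k$, let $\Phi$ be
the inverse of $k \mapsto k/\mathbf{E}(k)$ on $[0,1]$, and set
\[
  \Lambda(\theta) := \frac{\pi^2}{4} \int_{\Phi(\theta)}^1
  \frac{\dif k}{k\,\mathbf{E}(k)^2} > 0,
  \qquad 0 < \theta < 1.
\]

\begin{theorem} \label{thm:relative}
Let $n \geq 3$ and $0 < \Omega < \Omega_{\rm nyq}$. Then
\[
  \frac{\mu_n}{2(n+1)} \leq B_n(L) \leq \sum_{k \geq n} \big(k + \tfrac12\big)\mu_k.
\]
If also $L \geq 2$, then $n^{-C} e^{-n\Lambda(\theta)} \leq B_n(L) \leq n^{C}
e^{-n\Lambda(\theta)}$ for an absolute constant $C$.
\end{theorem}

The upper bound is achieved by the weights that integrate $\psi_0, \dots,
\psi_{n-1}$, rescaled to $[a,b]$, exactly against $g$. These weights exist and
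are unique because the prolates form a Chebyshev system \cite{xry}. Such rules
go back to \cite{xry}, and the decay rate of $\mu_n$ is due to Bonami and Karoui
\cite{bk}. Our contribution here is the two-sided comparison of $B_n$ with these
eigenvalues.

Optimizing the exponent in \eqref{eq:gb} over $\rho$ gives the rate
\[
  \Lambda_0(\theta) = \operatorname{arsinh}(1/y) - \sqrt{1+y^2},
  \qquad y = \pi\theta/2.
\]
Using $\Phi' = \mathbf{E}^2/\mathbf{K}$ and the Cauchy--Schwarz inequality, with
the elliptic integrals evaluated at $\Phi(\theta)$, we find
\begin{equation} \label{eq:slope}
  0 < -\theta\Lambda'(\theta) = \frac{\pi^2}{4\mathbf{E}\mathbf{K}} \leq 1
  \leq \sqrt{1+y^2} = -\theta\Lambda_0'(\theta).
\end{equation}
As $\theta \to 0$ one has $\Lambda = \log(4/(ey)) + o(1)$ \cite[Proposition
1]{bk} and $\Lambda_0 = \log(2/(ey)) + o(1)$. Hence $\Lambda \geq \Lambda_0 +
\log 2$ on $(0,1)$. At every fixed $\theta < 1$, the best constant is smaller
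than the one in \eqref{eq:gb} by a factor of at least $2^n$, up to a power of
$n$.

\subsection{Multiple dimensions} \label{sec:highd}

Theorem \ref{thm:absolute} has no analog for arbitrary locations in $\R^d$ with
$d \geq 2$. If the locations lie in a hyperplane, then $|H_{\bal}|$ is constant
in the normal direction, whereas $G$ decays. The relative bound does extend.

Let $\Dm, \Rm \subset \R^d$ be closures of nonempty bounded open sets with
boundaries of measure zero, and assume $\Rm = -\Rm$. Define $B_n(\Dm,
\Omega\Rm)$ as in \eqref{eq:constants}, with locations and windows in $\Dm$ and
with the error measured on $\Omega\Rm$.

\begin{theorem} \label{thm:highd}
Let $N := \Omega^d |\Dm| |\Rm|$. For each $0 < \delta < 1$ there is an $\eta >
0$ such that, for all sufficiently large $\Omega$,
\begin{align*}
  B_n(\Dm, \Omega\Rm) &\leq e^{-\eta\Omega} && \text{if } n \geq (1+\delta)N, \\
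  B_n(\Dm, \Omega\Rm) &\geq \tfrac12 N^{-3/2} && \text{if } n \leq (1-\delta)N.
\end{align*}
\end{theorem}

For $\Dm = [a,b]$ and $\Rm = [-1,1]$ we have $N = \theta n$. Exponential decay
of $B_n(L)$ therefore fails for every fixed $\theta > 1$.

\section{Demonstrations} \label{sec:demo}

\subsection{Comparison of rates}

Table \ref{tab:rates} evaluates the exponents found above. At $\theta = 0.4$,
the ratio used in \cite[Corollary 1]{gb}, the optimal exponent is more than ten
times the one given by \eqref{eq:gb}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cccccc|c}
  $\theta$ & $0.1$ & $0.2$ & $0.3$ & $0.4$ & $0.7$ & $0.9$ & threshold \\ \hline
  $A_n$, polynomial interpolation & $0.16$ & -- & -- & -- & -- & -- & $1/(\pi e)$ \\
  $A_n$, optimal & $0.88$ & $0.26$ & $0.01$ & -- & -- & -- & $1/\pi$ \\ \hline
  $B_n$, bound \eqref{eq:gb} & $1.54$ & $0.83$ & $0.39$ & $0.06$ & -- & -- & $0.42$ \\
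  $B_n$, optimal & $2.24$ & $1.54$ & $1.14$ & $0.85$ & $0.30$ & $0.08$ & $1$
\end{tabular}
\caption{Exponential decay rates per sample. The rows are $-\log(e\pi\theta)$,
$-\log\Kp(\pi\theta)$, $\Lambda_0(\theta)$ and $\Lambda(\theta)$. A dash means
no exponential decay.}
\label{tab:rates}
\end{table}

\subsection{Evenly spread locations}

The threshold $1/\pi$ is forced by locations that leave most of the interval
empty. The estimate behind Theorem \ref{thm:absolute} depends on the individual
locations. For evenly spread designs it gives small absolute error on the whole
range suggested by sampling theory \cite{landau67}.

\begin{corollary} \label{cor:uniform}
Suppose that the empirical distribution of the locations converges weakly to the
uniform distribution on $[a,b]$, and fix $0 < \theta < 1$. For all sufficiently
large $n$ and every real $g \in L^1([a,b])$, there are weights with
\[
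  \norm[\Omega]{H_{\bal} - G} \leq e^{-n(1-\theta)^2/2}\norm[1]{g},
  \qquad \Omega = \theta\,\Omega_{\rm nyq}.
\]
\end{corollary}

This covers grids with vanishing jitter and, almost surely, i.i.d.\ uniform
locations.

\subsection{Bias within the controlled band}

The bias analysis in \cite{gb} assumes that $H_{\bal}$ may be replaced by $G$ on
the controlled band. Theorem \ref{thm:absolute} bounds the cost of doing so. For
$\theta \leq 1/\pi$ and $I = [\xi-\Omega, \xi+\Omega]$, its weights satisfy
\[
  \Big(\int_I |H_{\bal}(\xi-\omega) - G(\xi-\omega)|^2 S(\omega)\dif\omega\Big)^{1/2}
  \leq \Kp(\pi\theta)^n \norm[1]{g} \sqrt{\operatorname{Var} Y(0)}.
\]
If $S$ is supported in $I$, then \eqref{eq:mean} and the triangle inequality
show that the square roots of $\mathbb{E}\hat{S}(\xi)$ and $(|G|^2 * S)(\xi)$
differ by at most this amount. For such a process and fixed $\theta < 1/\pi$,
any $n$ locations give the same mean as continuous observation of $Y$ on
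$[a,b]$, up to an exponentially small error.

\section{Discussion} \label{sec:discussion}

Window recovery from arbitrary locations has two thresholds. The absolute error
is small up to $\Omega_{\rm nyq}/\pi$, and its worst case is exactly a problem
of polynomial approximation. The error relative to the weights is exponentially
small up to $\Omega_{\rm nyq}$, and its worst case is governed by the prolate
eigenvalues.

Our results do not bound the weights themselves. No such bound is possible for
arbitrary locations, since accurate weights generally diverge as the locations
collide. Control of aliasing from outside the band therefore still requires
assumptions on the design. We also have not made $n_0$ in Theorem
\ref{thm:exact} explicit, and we do not know whether $A_n(L) = E_n(L)$ for all
$n$ and $L$.

\appendix

\section{Proofs} \label{app:proofs}

Substitute $u = -\omega/\Omega$ and $t = 2\pi\Omega(x-a)$, and rescale $g$ so
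that its $L^1$ norm is unchanged. Up to a unimodular factor, the problem is now
to approximate $\int_0^L e^{itu} g(t) \dif t$ on $[-1,1]$ by the exponentials
$e^{i\tau u}$, where $\tau$ runs over a set $Z \subset [0,L]$ of $n$ nodes.

Let $\Bs$ be the space of entire functions $f(z) = \int_{[-1,1]} e^{izu}
\dif\nu(u)$, where $\nu$ is a complex measure, and let $\norm{f}$ be the total
variation of $\nu$. Then $|f(z)| \leq \norm{f} e^{|\operatorname{Im} z|}$. The
norm is invariant under real translations, under reflection, and under $f(z)
\mapsto \overline{f(\bar z)}$. For a finite real multiset $Z$, put
\[
  \Delta(t;Z) := \max\{|f(t)| : f \in \Bs,\ \norm{f} \leq 1,\
  f \text{ vanishes on } Z \text{ with multiplicity}\}.
\]
The maximum exists by weak-$*$ compactness, and it is $1$-Lipschitz in $t$. By
the last symmetry, an extremal $f$ may be taken real on $\R$ with $f(t) \geq 0$.
The Hahn--Banach theorem gives $\Delta(L;Z) = E_n(L)$ when $Z$ consists of $n$
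copies of $0$. For distinct nodes it gives
\begin{equation} \label{eq:duality}
  \min_{\bal} \norm[\Omega]{H_{\bal} - G}
  = \max_{\norm{f} \leq 1,\ f|_Z = 0} \Big|\int_0^L f g \dif t\Big|
  \leq \int_0^L |g(t)| \Delta(t;Z) \dif t.
\end{equation}
The minimum is the same over $\C^n$ and over $\R^n$. Indeed $G(\omega) =
\overline{G(-\omega)}$, so replacing $\bal$ by its real part does not increase
the error.

We will also use the following fact about \emph{colliding nodes}. As $n$
distinct nodes tend to $0$, the divided differences of $\tau \mapsto e^{i\tau
u}$ on the first $k+1$ of them tend uniformly to $(iu)^k/k!$, for $0 \leq k <
n$. Hence the distance from a fixed continuous function to the span of the
exponentials tends to its distance from the polynomials of degree less than $n$.

\subsection*{Proof of Theorem \ref{thm:absolute}}

\begin{lemma} \label{lem:schwarz}
Let $p, q > 0$, and define
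\[
  w(z) := \sqrt{\frac{1 + z/p}{1 - z/q}}, \qquad
  \varphi(z) := \frac{w(z) - 1}{w(z) + 1}.
\]
If $Z \subset (t-p, t+q)$, then $\Delta(t;Z) \leq e^{\sqrt{pq}} \prod_{\tau \in
Z} |\varphi(\tau - t)|$.
\end{lemma}
\begin{proof}
Translate so that $t = 0$, and let $U$ be the plane slit along $(-\infty,-p]$
and $[q,\infty)$. The map $w$ takes $U$ conformally onto the right half-plane,
so $\varphi$ takes $U$ onto the unit disk, with $\varphi(0) = 0$.

Parametrize $U$ by $z = \frac{q-p}{2} + \frac{p+q}{2}\sin\xi$ with
$|\operatorname{Re}\xi| < \pi/2$. Then $v(z) := \sqrt{(p+z)(q-z)}$ equals
$\frac{p+q}{2}\cos\xi$. In this strip $\operatorname{Re}\cos\xi \geq
|\operatorname{Im}\sin\xi|$, so $\operatorname{Re} v(z) \geq |\operatorname{Im}
z|$. Thus $|f e^{-v}| \leq 1$ on $U$ whenever $\norm{f} \leq 1$. If $f$ vanishes
on $Z$, transfer $fe^{-v}$ to the disk and divide by the Blaschke product with
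zeros $\varphi(\tau)$. The quotient is still bounded by one, and evaluating it
at $0$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:absolute}]
The hypothesis is $L \leq n$. For $t \in [0,L]$ put $d_- = t$, $d_+ = L - t$ and
$\ell = (d_-^2 + d_+^2)^{1/2} \leq L$. By \eqref{eq:duality} it is enough to
show, for every $Z \subset [0,L]$ of size $n$, that
\begin{equation} \label{eq:pointwise}
  \Delta(t;Z) \leq \Kp(\ell/n)^n.
\end{equation}
By continuity we may assume $0 < t < L$, so that $\ell < L$. Define $\gamma,
\gamma_\pm > 0$ by $\tanh\gamma = \ell/n$ and $\cosh\gamma_\pm = \ell/d_\pm$.
Since $2d_-d_+ = L^2 - \ell^2$,
\[
  e^{\gamma_- + \gamma_+} = \frac{(\ell + d_+)(\ell + d_-)}{d_- d_+}
  = \frac{L + \ell}{L - \ell} \geq \frac{n + \ell}{n - \ell} = e^{2\gamma}.
\]
We can therefore choose $\beta$ with $0 \leq \gamma - \beta \leq \gamma_+$ and
$0 \leq \gamma + \beta \leq \gamma_-$. Let $M = \sqrt{n^2 - \ell^2} =
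\ell/\sinh\gamma$, and take $p = Me^{-\beta}$ and $q = Me^{\beta}$. The
inequalities $d_\pm\cosh(\gamma \mp \beta) \leq M\sinh\gamma$ rearrange to
\[
  1 + d_+/p \leq e^{2\gamma}(1 - d_+/q), \qquad
  1 + d_-/q \leq e^{2\gamma}(1 - d_-/p).
\]
Hence $[-d_-, d_+] \subset (-p,q)$, and $e^{-\gamma} \leq w \leq e^{\gamma}$ on
this interval. It follows that $|\varphi(\tau - t)| \leq \tanh(\gamma/2)$ for
every node. Lemma \ref{lem:schwarz} now gives $\Delta(t;Z) \leq e^M
\tanh^n(\gamma/2) = \Kp(\ell/n)^n$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:exact}}

We first show that a configuration which is nearly the worst must be tightly
clustered at one endpoint. A perturbation argument then shows that in the worst
configuration the cluster is a single point.

Throughout this proof, $C$, $c_0$ and $c_1$ are positive constants depending
only on $\kappa$. Each $o(1)$ is uniform in $0 < L \leq \kappa n$ and in the
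nodes. Note that $L/(2n) \leq r \leq L/n \leq \kappa$. We use Debye's formula
\cite[\S\S 10.19--10.20]{dlmf},
\[
  J_k(L) = (1 + o(1)) \frac{\Kp(L/k)^k}{\sqrt{2\pi}\,(k^2 - L^2)^{1/4}}
  \qquad (k \to \infty),
\]
which holds uniformly when $L/k$ is positive and bounded above by a constant
less than one. The derivative of $k\log\Kp(L/k)$ in $k$ is $\log\big(L/(k +
\sqrt{k^2-L^2})\big)$. Thus $J_{n+l}(L)/J_n(L)$ lies in $(0, Cr^l]$ for all $l
\geq 0$, and equals $(1+o(1))r^l$ for each fixed integer $l$. Writing $Q_n :=
2J_n(L)/(1-r^4)$, we obtain
\begin{equation} \label{eq:bessel}
  \sum_{l \geq 0} \Big|\frac{J_{n+l}(L)}{J_n(L)} - r^l\Big| = o(1),
  \qquad Q_{n \pm 1} \sim r^{\pm 1} Q_n,
  \qquad \Kp(L/n)^n \leq C\sqrt{n}\,Q_n.
\end{equation}

Let $T_k = T_{-k}$ be the Chebyshev polynomials. For $f \in \Bs$ with measure
$\nu$, define the sequence $\ca(f)$ by $\ca_k(f) := i^k \int T_k \dif\nu$ for $k
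\in \Z$. Then $\norm[\infty]{\ca(f)} \leq \norm{f}$, and the Jacobi--Anger
expansion gives $f = \ca_0 J_0 + 2\sum_{k \geq 1} \ca_k J_k$. If $f$ has a zero
of order at least $m$ at the origin, then $\nu$ annihilates the polynomials of
degree less than $m$, so $\ca_k(f) = 0$ for $|k| < m$.

\begin{lemma} \label{lem:division}
Suppose that $f \in \Bs$ has a zero of order at least $m \geq 1$ at the origin.
Then $f/z \in \Bs$, and
\[
  \ca_k(f/z) = \frac12\Big(\frac{\ca_{k-1}(f)}{k-1} + \frac{\ca_{k+1}(f)}{k+1}\Big),
\]
where a term with zero denominator is omitted. For $1 \leq l \leq m$,
\[
  \norm[\infty]{\ca(f/z^l)} \leq (e/m)^l \norm[\infty]{\ca(f)},
  \qquad
  \norm{f/z^l} \leq (C/m)^l \norm{f}.
\]
\end{lemma}
\begin{proof}
The functional $h \mapsto i\int (\int_0^u h)\dif\nu(u)$ on $C([-1,1])$ sends
$e^{izu}$ to $f(z)/z$. By Jackson's theorem \cite{cheney}, $\int_0^u h$ is
within $C\norm[\infty]{h}/m$ of a polynomial of degree less than $m$. Hence $f/z
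\in \Bs$ and $\norm{f/z} \leq C\norm{f}/m$. The coefficient formula follows from
the antiderivative $\frac12\big(T_{k+1}/(k+1) - T_{k-1}/(k-1)\big)$ of $T_k$,
and it gives $\norm[\infty]{\ca(f/z)} \leq \norm[\infty]{\ca(f)}/m$. Now iterate
and use $m!/(m-l)! \geq (m!)^{l/m} \geq (m/e)^l$.
\end{proof}

\begin{lemma} \label{lem:cluster}
Let $Z = \{\tau_1, \dots, \tau_n\} \subset [0,L]$ be a multiset, and let $\sigma
= \sum_j \tau_j$. Then
\[
  \Delta(L;Z) \leq (1 + o(1))\, Q_n\, e^{-c_0\sigma/L}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: large $\sigma$.} Apply Lemma \ref{lem:schwarz} with $t = L$, $p =
n+L$ and $q = n-L$, so that the slits start at $\pm n$. The function $\zeta(z) =
z/(n + \sqrt{n^2 - z^2})$ also maps this slit plane onto the disk, with
$\zeta(L) = r$. For $0 \leq \tau \leq L$ we therefore have
\begin{equation} \label{eq:factor}
  |\varphi(\tau - L)| = \frac{r - \zeta(\tau)}{1 - r\zeta(\tau)}
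  \leq r - (1 - r^2)\zeta(\tau) \leq r e^{-c_1\tau/L}.
\end{equation}
Hence $\Delta(L;Z) \leq \Kp(L/n)^n e^{-c_1\sigma/L}$. By \eqref{eq:bessel}, this
proves the lemma for $\sigma \geq L\sqrt{n}$ and any $c_0 \leq c_1/2$. From now
on assume $\sigma \leq L\sqrt{n}$.

\emph{Step 2: moving the zeros to the origin.} Let $f$ vanish on $Z$, with
$\norm{f} \leq 1$, and write
\[
  \Pi(z) := \prod_{j=1}^n (1 - \tau_j/z) = \sum_{l=0}^n (-1)^l s_l z^{-l},
  \qquad 0 \leq s_l \leq \sigma^l/l!.
\]
By Lemma \ref{lem:division} and translation, multiplication by $z/(z-\tau) = 1 +
\tau/(z-\tau)$ keeps a function that vanishes at $\tau$ in $\Bs$. Thus $f_0 :=
f/\Pi$ lies in $\Bs$ and has a zero of order at least $n$ at the origin. Put $v
= \ca(f_0)$.

Let $m = \lceil (1+\kappa)n/2 \rceil$ and $\eta_k = k/\max(k^2, m^2)$. Define an
operator $D$ on $\ell^\infty(\Z)$ by
\[
  (Dy)_k := \tfrac12(\eta_{k-1}y_{k-1} + \eta_{k+1}y_{k+1}).
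\]
Then $\norm{D} \leq 1/m$ and $|\eta_{k+l} - \eta_k| \leq |l|/m^2$. By Lemma
\ref{lem:division}, $\ca(f_0/z^l) = D^l v$ for $l \leq n-m$. For $n-m < l \leq
n$, both sequences have norm at most $(e/n)^l\norm[\infty]{v}$. Since $\sigma
\leq n^{3/2}$, for large $n$ we get
\begin{equation} \label{eq:transfer}
  \Big\Vert \ca(f) - \prod_{j=1}^n (I - \tau_j D) v \Big\Vert_\infty
  \leq 2\sum_{l > n-m} \frac{(e\sqrt{n})^l}{l!} \norm[\infty]{v}
  \leq e^{-n}\norm[\infty]{v}.
\end{equation}

\emph{Step 3: a norm that retains the sharp constant.} On the unit circle define
\[
  \Gamma(\xi) := \frac{(1 - r/\xi)(1 + r/\xi)^2}{(1 + r^2)(1 - r\xi)}
  = \sum_{l \geq -3} \Gamma_l \xi^l,
  \qquad (Wy)_k := \sum_{l \geq -3} \Gamma_l y_{k+l}.
\]
Expanding the denominator gives $\Gamma_l = (1 - r^4)r^l$ for $l \geq 0$, and
$\sum_l (1+|l|)|\Gamma_l| \leq C$. Also $|\Gamma(\xi)| = 1 +
2r\operatorname{Re}\xi/(1 + r^2)$.

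For $\xi_\pm = ie^{\pm i\vartheta}$ we have $i^k T_k(\cos\vartheta) = (\xi_+^k +
\xi_-^k)/2$ and $\operatorname{Re}\xi_+ = -\operatorname{Re}\xi_-$. Therefore
\[
  \Big|\sum_l \Gamma_l \, i^{k+l} T_{k+l}(\cos\vartheta)\Big|
  \leq \tfrac12\big(|\Gamma(\xi_+)| + |\Gamma(\xi_-)|\big) = 1,
\]
and so $\norm[\infty]{W\ca(f)} \leq 1$. Fix $0 < \eps < 1$ and set $\Nm(y) :=
\norm[\infty]{Wy} + \eps\norm[\infty]{y}$. Then $\Nm(\ca(f)) \leq 1 + \eps$.

Since $v_k = 0$ for $|k| < n$, we have $(Wv)_n = (1-r^4)\sum_{l \geq 0} r^l
v_{n+l}$. The first relation in \eqref{eq:bessel} gives, for large $n$,
\begin{equation} \label{eq:value}
  |f_0(L)| = 2\Big|\sum_{l \geq 0} v_{n+l} J_{n+l}(L)\Big|
  \leq Q_n\big(|(Wv)_n| + o(1)\norm[\infty]{v}\big) \leq Q_n \Nm(v).
\end{equation}

\emph{Step 4: bounding $\Nm(v)$.} We have
\[
  (WDy - DWy)_k = \frac12 \sum_{\pm}\sum_l \Gamma_l
  (\eta_{k+l\pm1} - \eta_{k\pm1}) \, y_{k+l\pm1},
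\]
so $\norm{WD - DW} \leq C/m^2$. Because $(1+\kappa)/2 > \sqrt\kappa$, for large
$n$ it follows that
\[
  \Nm(Dy) \leq \Big(\frac1m + \frac{C}{\eps m^2}\Big)\Nm(y)
  \leq \frac{\Nm(y)}{\sqrt\kappa\, n} \leq \frac{\sqrt\kappa}{L}\Nm(y).
\]
Thus $\Nm((I - \tau_j D)y) \geq (1 - \sqrt\kappa\,\tau_j/L)\Nm(y)$. The product
$\Pi_* := \prod_j (1 - \sqrt\kappa\,\tau_j/L)$ is at least $e^{-C\sqrt{n}}$. So
\eqref{eq:transfer} yields, for large $n$,
\[
  1 + \eps \geq \Nm(\ca(f)) \geq (\Pi_* - Ce^{-n}/\eps)\Nm(v)
  \geq (1 - \eps)\Pi_*\Nm(v).
\]
Combining this with \eqref{eq:value} and $f(L) = \Pi(L)f_0(L)$, we obtain
\[
  |f(L)| \leq \frac{1+\eps}{1-\eps}\, Q_n
  \prod_{j=1}^n \frac{1 - \tau_j/L}{1 - \sqrt\kappa\,\tau_j/L}
  \leq \frac{1+\eps}{1-\eps}\, Q_n\, e^{-(1-\sqrt\kappa)\sigma/L}.
\]
The required size of $n$ depends only on $\eps$ and $\kappa$, and $\eps$ is
arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
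\emph{Step 1: the size of $E_n(L)$.} Lemma \ref{lem:cluster} with $\sigma = 0$
gives $E_n(L) \leq (1+o(1))Q_n$. For the reverse inequality, note that
$\operatorname{Re}(i^{-n}e^{iLu})$ differs by a polynomial of degree less than
$n$ from
\[
  2\sum_{l \geq 0} (-1)^l J_{n+2l}(L) T_{n+2l}(u)
  = 2J_n(L)\Big(\sum_{l \geq 0} (-r^2)^l T_{n+2l}(u) + o(1)\Big).
\]
With $u = \cos\vartheta$ and $\xi = e^{i\vartheta}$, we have the classical
identity
\[
  r^2 T_{n-2}(u) + (1 - r^4)\sum_{l \geq 0} (-r^2)^l T_{n+2l}(u)
  = \operatorname{Re}\Big(\xi^{n-2}\frac{\xi^2 + r^2}{1 + r^2\xi^2}\Big).
\]
The argument of this Blaschke product increases from $0$ to $n\pi$ on $0 \leq
\vartheta \leq \pi$, so the right side alternates between $\pm 1$ at $n+1$
points. Its distance from the polynomials of degree less than $n$ is therefore
one. Hence $E_n(L) \sim Q_n$. The same argument with a slightly larger $\kappa$
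gives $E_{n-1}(L) \sim Q_{n-1}$.

\emph{Step 2: nodes on one side of the evaluation point.} We claim that
$\Delta(L;Z) \leq E_n(L)$ for large $n$ and every multiset $Z \subset [0,L]$ of
size $n$. Choose $Z$ and $f$ to maximize $|f(L)|$ jointly, subject to $\norm{f}
\leq 1$ and $f$ vanishing on $Z$. A maximizer exists, because weak-$*$
convergence of bounded measures gives locally uniform convergence of their
transforms, and this preserves vanishing on a convergent sequence of multisets.
Take $f$ real with $f(L) > 0$. Since $f(L) \geq E_n(L) \sim Q_n$, Lemma
\ref{lem:cluster} gives
\[
  f(L) \sim Q_n, \qquad \sigma = o(L).
\]

Suppose that some $\tau \in Z$ is nonzero. Then $0 < \tau < L$, since $f(L) \neq
0$. Let $Z'$ be $Z$ with one copy of $\tau$ removed, and let $P(z) =
\prod_{\tau' \in Z'} (z - \tau')$. The zero of $f/P$ at $\tau$ is simple.
Otherwise $f$ would have $n+1$ zeros in $[0,L]$, and Lemma \ref{lem:cluster}
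would give $f(L) \leq (1+o(1))Q_{n+1} \leq (\kappa + o(1))Q_n$.

Next let $h_0$ be a real extremal function for $E_{n-1}(L)$. It has $\norm{h_0}
\leq 1$, a zero of order at least $n-1$ at the origin, and $h_0(L) =
E_{n-1}(L)$. The function $h_1 = Ph_0/z^{n-1}$ vanishes on $Z'$. Expanding
$P/z^{n-1}$ in powers of $1/z$ and using Lemma \ref{lem:division}, we find
\[
  \norm{h_1} \leq e^{C\sigma/n} = 1 + o(1),
  \qquad
  h_1(L) \geq (1 - \sigma/L)E_{n-1}(L) \sim Q_n/r.
\]
As $r \leq \kappa < 1$, the function $h = h_1/\norm{h_1}$ has $h(L) > f(L)$ for
large $n$.

Consider $f_\delta = (1-\delta)f + \delta h$ for small $\delta > 0$. It has norm
at most one, it vanishes on $Z'$, and $f_\delta(L) > f(L)$. The real entire
function $f/P$ changes sign at $\tau$, so $f_\delta/P$ has a zero in $(0,L)$.
Thus $f_\delta$ has $n$ zeros in $[0,L]$, which contradicts maximality. Every
node of $Z$ is therefore $0$, and the claim follows. By translation and
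reflection, $\Delta(t;Z) \leq E_n(L)$ whenever $Z \subset [t-L,t]$ or $Z \subset
[t,t+L]$.

\emph{Step 3: nodes on both sides.} Suppose that $Z \subset [0,L]$ has nodes
strictly on each side of $t$. By reflection we may assume $d_+ = L - t \leq
L/2$. If $d_+ \geq Ln^{-3/4}$, then $\ell^2 = L^2 - 2d_-d_+ \leq L^2(1 -
n^{-3/4})$. In this case \eqref{eq:pointwise} and \eqref{eq:kapteyn} give
\[
  \Delta(t;Z) \leq \Kp(L/n)^n \exp\big\{-\tfrac12\sqrt{1-\kappa^2}\,n^{1/4}\big\}.
\]
If $d_+ < Ln^{-3/4}$, apply Lemma \ref{lem:schwarz} with $p = n+L$ and $q =
n-L$. By \eqref{eq:factor}, each node in $[t-L,t]$ contributes a factor of at
most $r$. Each node in $(t,L]$ contributes at most $w(d_+)^2 - 1 \leq Cd_+/n
\leq Cn^{-3/4}r$, and there is at least one such node. Hence $\Delta(t;Z) \leq
Cn^{-3/4}\Kp(L/n)^n$ for large $n$. In both cases \eqref{eq:bessel} gives
$\Delta(t;Z) = o(Q_n)$, which is less than $E_n(L)$ for large $n$.

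Steps 2 and 3, together with \eqref{eq:duality}, show that $A_n(L) \leq E_n(L)$.
For the reverse inequality, let the nodes collide at $0$, and then let a
nonnegative $g$ of unit mass concentrate at $L$. The asymptotic formulas follow
from Step 1 and Debye's formula.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:threshold}}

\begin{proof}
If $\theta \leq 1/\pi$, the argument of $\Kp$ in Theorem \ref{thm:absolute} is
less than one for $a < x < b$. The bound then tends to zero by dominated
convergence.

Conversely, suppose that the worst error tends to zero. After translation and
reflection we may assume that $a = 0$ and that $b$ is in the support of $g$.
Colliding the nodes at $0$ gives polynomials $P_n$ of degree less than $n$ with
$\norm[\Omega]{P_n - G} \to 0$. The functions $F_n(z) =
P_n(\Omega\sin(z/\Omega))$ are uniformly bounded on $\R$ and converge there
pointwise to $G$. They are trigonometric polynomials of exponential type at most
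$n/\Omega = 2b/\theta$, so $|F_n(z)| \leq Ce^{2b|\operatorname{Im} z|/\theta}$.
By Vitali's theorem, $G$ obeys the same bound. The Paley--Wiener--Schwartz
theorem then places the support of $g$ in $\{|x| \leq b/(\pi\theta)\}$, which
forces $\pi\theta \leq 1$.
\end{proof}

\subsection*{Proofs of Theorems \ref{thm:relative} and \ref{thm:highd}}

Both proofs use the following lemma, whose second part is the standard maximal
determinant argument of Auerbach. Define $F : L^2(\Omega\Rm) \to L^2(\Dm)$ by
$Fh(x) = \int_{\Omega\Rm} e^{-2\pi i \omega \cdot x} h(\omega)\dif\omega$, and
let $\lambda_0 \geq \lambda_1 \geq \dots > 0$ be the eigenvalues of $F^*F$.

\begin{lemma} \label{lem:width}
{\rm (i)} Let $V$ be a space of bounded Borel functions on $\Dm$, closed under
conjugation, with $\dim V \leq n$. Suppose that for each $\omega \in \Omega\Rm$
the function $e^{-2\pi i \omega \cdot x}$ is uniformly within $\eps$ of an
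element of $V$. Then $B_n(\Dm, \Omega\Rm) \leq \eps$.

{\rm (ii)} For every $n$, $B_n(\Dm, \Omega\Rm) \geq \sqrt{\lambda_n/N}/(n+1)$.
\end{lemma}
\begin{proof}
(i) The space $V$ has a real basis. Counting dimensions, there is a nonzero
$(\alpha_0, \bal) \in \R^{n+1}$ such that the measure $\sum_j \alpha_j
\delta_{x_j} - \alpha_0 g \dif x$ annihilates $V$. Then
\[
  \norm[\Omega]{H_{\bal} - \alpha_0 G}
  \leq \eps\big(|\alpha_0|\norm[1]{g} + \norm[1]{\bal}\big).
\]
If $\alpha_0 \neq 0$, use the weights $\bal/\alpha_0$. If $\alpha_0 = 0$, use
$M\bal$ and let $M \to \infty$.

(ii) Let $V$ be the image under $F$ of the span of the first $n+1$
eigenfunctions of $F^*F$. Choose $x_0, \dots, x_n \in \Dm$ to maximize the
modulus of the interpolation determinant of $V$. These points are distinct, and
by Cramer's rule the cardinal functions $\ell_j \in V$ satisfy $|\ell_j| \leq 1$
on $\Dm$. Hence $\ell_j = Fh_j$ with $\norm[2]{h_j}^2 \leq |\Dm|/\lambda_n$, and
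so $\norm[1]{h_j} \leq \sqrt{N/\lambda_n}$. For any $v \in \C^{n+1}$,
\[
  |v_j| = \Big|\int_{\Omega\Rm} h_j(\omega)
  \sum_{k=0}^n v_k e^{-2\pi i \omega \cdot x_k} \dif\omega\Big|
  \leq \sqrt{N/\lambda_n} \,
  \Big\Vert \sum_{k=0}^n v_k e^{-2\pi i \omega \cdot x_k} \Big\Vert_\Omega.
\]
Take $v = (-1, \bal)$ and sum over $j$. For a window with $\norm[1]{g} = 1$ and
for all $\bal$, this gives
\[
  \frac{\norm[\Omega]{H_{\bal} - G}}{1 + \norm[1]{\bal}}
  \geq \frac{\sqrt{\lambda_n/N}}{n+1}
  - \norm[\Omega]{G - e^{-2\pi i \omega \cdot x_0}}.
\]
The last term tends to zero as a nonnegative $g$ concentrates at $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relative}]
Here $N = 2c/\pi$ and $\lambda_k = c\mu_k^2/(2\pi)$, so Lemma
\ref{lem:width}(ii) gives the lower bound. For $k \geq 2$ with $k > 2c/\pi$, one
has $\max_{[-1,1]} \psi_k^2 < k + \frac12$ by \cite[Propositions 1, 11 and
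12]{osipov}. This applies to all $k \geq n$, since $\theta < 1$. Truncating the
expansion
\begin{equation} \label{eq:prolate}
  e^{icyu} = \sum_{k \geq 0} i^k \mu_k \psi_k(y)\psi_k(u), \qquad y, u \in [-1,1],
\end{equation}
after $n$ terms therefore costs at most $\sum_{k \geq n}(k + \frac12)\mu_k$.
Lemma \ref{lem:width}(i) gives the upper bound.

Now let $L \geq 2$, and put $R(y) := y\Lambda(L/(\pi y))$ for $y \geq n$. For $k
\geq 3$ and $1 \leq c \leq \pi k/2$, \cite[Theorem 1]{bk} states that
$\log\lambda_k = -2R(k + \frac12) + \bO(\log k)$, with an absolute implied
constant. By \eqref{eq:slope} we have $\Lambda(\theta) \leq \log(1/\theta)$ and
\[
  \Lambda(L/(\pi y)) \leq R'(y) \leq 1 + \log(\pi y/L).
\]
It follows that $\log\mu_k = -R(k) + \bO(\log k)$ for all $k \geq n$. The
function $R$ is increasing, with $R' \geq \Lambda(1/2)$ on $[2n,\infty)$. Both
bounds on $B_n(L)$ are thus within a fixed power of $n$ of $e^{-R(n)} =
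e^{-n\Lambda(\theta)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:highd}]
By Landau's theorem \cite{landau75}, the number of eigenvalues $\lambda_k > 1/2$
is $(1+o(1))N$ as $\Omega \to \infty$. If $n \leq (1-\delta)N$ and $\Omega$ is
large, then $\lambda_n > 1/2$ and $n + 1 \leq N$. Lemma \ref{lem:width}(ii) gives
the lower bound.

For the upper bound, consider the grid of cubes with vertices in $h\Z^d$. Let
$M_1$ be the number of half-open cubes $Q$ meeting $\Dm$, and $M_2$ the number
of closed cubes $P$ meeting $\Rm$. The second family is symmetric about the
origin. Since the boundaries have measure zero, we can fix $h, \delta' > 0$ with
\[
  (1 + \delta')^d h^{2d} M_1 M_2 < (1 + \delta)|\Dm||\Rm|.
\]
Let $x_Q$ and $\omega_P$ be the centers of $Q$ and $\Omega P$. For $x \in Q$ and
$\omega \in \Omega P$,
\[
  e^{-2\pi i \omega \cdot x}
  = e^{-2\pi i \omega_P \cdot x} \, e^{-2\pi i (\omega - \omega_P) \cdot x_Q}
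  \prod_{s=1}^d e^{ic y_s u_s},
  \qquad c = \frac{\pi\Omega h^2}{2},
\]
where $y = 2(x - x_Q)/h$ and $u = -2(\omega - \omega_P)/(\Omega h)$ lie in
$[-1,1]^d$. Truncate \eqref{eq:prolate} in each factor after $m = \lceil
(1+\delta')\Omega h^2 \rceil$ terms. Since $2c/(\pi m) \leq 1/(1+\delta')$, the
preceding proof bounds the total error by $e^{-\eta\Omega}$ for some $\eta > 0$
and all large $\Omega$.

As functions of $x$, these approximations lie in the span of the functions
\[
  \bm{1}_Q(x) \, e^{-2\pi i \omega_P \cdot x} \prod_{s=1}^d \psi_{k_s}(y_s),
  \qquad 0 \leq k_s < m.
\]
This span is closed under conjugation, and its dimension is at most $M_1 M_2 m^d
\leq (1+\delta)N$ for large $\Omega$. Lemma \ref{lem:width}(i) completes the
proof.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:uniform}}

\begin{proof}
Write the nodes as $Ly_j$ with $y_j \in [0,1]$, and fix $\delta > 0$. Let
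$\mathcal{G}(y,y')$ be the Green function of the plane slit along
$(-\infty,-\delta]$ and $[1+\delta,\infty)$. For $y \in [0,1]$ put $M(y) =
\sqrt{(y+\delta)(1+\delta-y)}$, which is at least $\sqrt\delta$. Since $L =
\pi\theta n$, Lemma \ref{lem:schwarz} reads
\[
  \frac1n \log\Delta(Ly;Z) \leq \pi\theta M(y) - \frac1n\sum_{j=1}^n \mathcal{G}(y,y_j).
\]
In the coordinates $y = \frac12 + (\frac12 + \delta)\cos\vartheta$ and $y' =
\frac12 + (\frac12 + \delta)\cos\vartheta'$,
\[
  \mathcal{G}(y,y')
  = \log\Big|\frac{\sin((\vartheta + \vartheta')/2)}{\sin((\vartheta - \vartheta')/2)}\Big|
  = 2\sum_{k \geq 1} \frac{\sin k\vartheta \, \sin k\vartheta'}{k},
\]
and hence $\int_{-\delta}^{1+\delta} \mathcal{G}(y,y')\dif y' = \pi M(y)$.

Removing the right slit increases the Green function. For $0 < s < 1$ this gives
$\mathcal{G}(y, -\delta + \delta s) \leq \log\frac{1 + \sqrt{s}}{1 - \sqrt{s}}$,
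so the integral over $[-\delta,0]$ is at most $2\delta$. The same holds for
$[1,1+\delta]$. Therefore $\int_0^1 \mathcal{G}(y,y')\dif y' \geq \pi M(y) -
4\delta$.

Each truncation $\min(\mathcal{G}, C)$ is continuous on $[0,1]^2$. By weak
convergence and monotone convergence, $\liminf_n n^{-1}\sum_j
\mathcal{G}(y^{(n)},y_j) \geq \int_0^1 \mathcal{G}(y,y')\dif y'$ whenever
$y^{(n)} \to y$. Compactness of $[0,1]$ now gives
\[
  \limsup_{n \to \infty} \, \max_{0 \leq t \leq L} \frac1n\log\Delta(t;Z)
  \leq -\pi(1-\theta)\sqrt\delta + 4\delta.
\]
With $\sqrt\delta = \pi(1-\theta)/8$, the right side equals
$-\pi^2(1-\theta)^2/16$, which is less than $-(1-\theta)^2/2$. The result
follows from \eqref{eq:duality}.
\end{proof}

\end{document}
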